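# Fractal Dimension of the Eigenvectors in Bandlimited Field Reconstruction with Cauchy Diagonal Loading

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reconstruction of a bandlimited field from $r$ randomly placed sensors is governed by a random Vandermonde Gram matrix. We study the eigenvectors of this matrix in one dimension, after independent Cauchy variables of an arbitrarily small fixed scale are added to its diagonal. For every ratio $\beta$ of harmonics to sensors, we prove that a typical eigenvector with eigenvalue $x$ is carried by $r^{D+o(1)}$ sensors, where $D=2\xi(1-\xi)$. Here $\xi\in(0,1)$ is the derivative with respect to $\beta$ of the limiting fraction of eigenvalues above $x$. The eigenvectors are therefore neither localized nor extended, and the eigenvalue distribution determines their fractal dimension exactly. We also find the exact decay exponent of the resolvent. The matrix without loading is not covered.

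## I. Introduction

A bandlimited field observed by randomly placed sensors is recovered by solving a random linear system. Nordio, Chiasserini and Viterbo [1] related the success of this procedure to the eigenvalues of the system, and computed the moments of their limiting distribution $F_\beta$.

The eigenvalues tell how strongly measurement errors are amplified. They do not tell which measurements are responsible. That information lies in the eigenvectors of the Gram matrix, whose entries are indexed by the sensors. We therefore ask: *how many sensors take part in the mode with a given eigenvalue?*

Sensors at distance $d$ interact through a kernel of size $1/d$. In one dimension this is the borderline between localization and delocalization, where a nontrivial power of the network size is expected. We compute this power when the diagonal is loaded with independent Cauchy variables of any fixed scale $\delta>0$. The loading is essential to our proofs.

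Our contributions for the loaded matrix are the following.

*(i)* We show that each off-diagonal entry of the resolvent is, up to a constant, a ratio of determinants of two symmetric matrices with independent Cauchy diagonals. This gives an exact formula for its mean logarithm.

*(ii)* We evaluate the formula asymptotically and prove concentration. The resolvent decays with exponent $\xi^2+(1-\xi)^2$.

*(iii)* We deduce that the eigenvectors have information dimension $2\xi(1-\xi)$, for every $\beta$ and throughout the spectrum.

## II. Related work

The moment calculation of [1] was extended by Ryan and Debbah [2]. Tucci and Whiting proved that the limit law exists and bounded the extreme eigenvalues [3], [4]. These works concern eigenvalues.

Multifractal eigenvectors for kernels with borderline decay were predicted in [5], [6]. The closest work we know is that of Bogomolny and Giraud [7]. They found numerically that random Toeplitz matrices, and other matrices of low displacement rank, have fractal eigenvectors with information dimension near $1/2$. Our formula gives $1/2$ when $\xi=1/2$ and a smaller value otherwise. Fractal exponents have been established rigorously in other settings, such as Jacobi matrices with decaying disorder [8] and the Rosenzweig–Porter model [9]. Those proofs use transfer matrices or mean-field structure.

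We use several known ideas: Cauchy averaging [10], the Thouless formula [11], spectral averaging [12], and the low numerical rank implied by displacement structure [13]. The exponent in Section V is of Fisher–Hartwig type [14], and the trace calculation there follows the method used for Anderson orthogonality in [15].

## III. Irregular sampling and the Gram matrix

Let $t_1,\dots,t_r$ be independent and uniform on $\mathbb R/\mathbb Z$. We relabel them in cyclic order and read indices modulo $r$. The field has $n=2M+1$ harmonics, and $n/r\to\beta\in(0,\infty)$. Put $f_k=r^{-1/2}(e^{2\pi ikt_j})_{j\le r}$ and $\langle jk\rangle=\sin\pi(t_j-t_k)$. The Gram matrix is

$$K=\sum_{|k|\le M}f_kf_k^\dagger,\qquad K_{jk}=\frac{\sin\pi n(t_j-t_k)}{r\,\langle jk\rangle}\quad(j\ne k).$$

It has the same nonzero eigenvalues as the $n\times n$ Toeplitz matrix of [1], whose limiting distribution function is $F_\beta$ [3].

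Let $V$ be diagonal and independent of the positions, with independent entries of density $P_\delta(v)=\delta/(\pi(v^2+\delta^2))$. Let $\lambda_k,\psi_k$ be the eigenvalues and real orthonormal eigenvectors of $H=K+V$. Define

$$\xi_\delta(x)=\frac{\partial}{\partial\beta}\int_0^\infty P_\delta(x-u)\,\beta\bigl(1-F_\beta(u)\bigr)\,du,\qquad D(x)=2\xi_\delta(x)\bigl(1-\xi_\delta(x)\bigr).\tag{1}$$

Up to a term independent of $\beta$, the integral is the limiting expected fraction of eigenvalues of $H$ above $x$. Lemma 2 shows that the derivative exists and that $0<\xi_\delta<1$. Hence $0<D\le1/2$.

**Theorem 1.** *Fix $\beta,\delta>0$, $x\in\mathbb R$ and $\gamma\in(0,1)$. Let $a$ be a uniformly chosen sensor, and let $\ell=\ell(r)$ be integers with $r^\gamma\le\ell\le r/2$. Then, in probability,*

$$\frac{\log\bigl|(H-x)^{-1}_{a,a+\ell}\bigr|}{\log\ell}\longrightarrow D(x)-1=-\xi_\delta(x)^2-(1-\xi_\delta(x))^2 .$$

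**Theorem 2.** *Fix $\beta,\delta,\varepsilon>0$ and $\gamma\in(0,1)$. Choose $k$ uniformly, and then choose a sensor $a$ with probability $\psi_k(a)^2$. With probability tending to one,*

$$r^{-D(\lambda_k)-\varepsilon}\le\psi_k(a)^2\le r^{-D(\lambda_k)+\varepsilon},\qquad \sum_{|j-a|\le r^\gamma}\psi_k(j)^2\le r^{-(1-\gamma)D(\lambda_k)+\varepsilon}.$$

Thus, for a typical eigenvector, the smallest set carrying any fixed fraction in $(0,1)$ of its energy has $r^{D(\lambda_k)+o(1)}$ sensors. No run of $r^\gamma$ consecutive sensors carries such a fraction. Since $\mathbb P(\psi_k(a)^2<r^{-t})\le r^{1-t}$, we also obtain

$$-\frac1{\log r}\sum_j\psi_k(j)^2\log\psi_k(j)^2-D(\lambda_k)\longrightarrow0\quad\text{in probability}.$$

**Example.** By Lemma 2, $\xi_\delta=P_\delta*\xi_0$ for a function $0\le\xi_0\le1$ supported in $[0,\infty)$. Expanding the function $\log g_\infty$ of that lemma at infinity gives $\int\xi_0=1$ and $\int u\,\xi_0(u)\,du=\frac12+\beta$. So $\xi_0$ approaches the indicator of $[0,1]$ as $\beta\to0$. For small $\beta$ and $\delta$, the dimension $D$ therefore takes every value in $(0,1/2]$.

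We now record the algebraic structure used in the proofs. Let

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\sigma_3=J\sigma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Put $G=(K+V-z)^{-1}$, $K'=K-f_{-M}f_{-M}^\dagger$ and $G'=(K'+V-z)^{-1}$. Set

$$g=\frac{\det(K+V-z)}{\det(K'+V-z)}=1+f_{-M}^\dagger G'f_{-M}=\frac1{1-f_M^\dagger Gf_M}.\tag{2}$$

With $U=\operatorname{diag}(e^{2\pi it_j})$ we have $UKU^\dagger=K'+f_{M+1}f_{M+1}^\dagger$. Two applications of the Sherman–Morrison formula give

$$G+g\,Gf_{-M}f_{-M}^\dagger G=G'=U\bigl(G+g\,Gf_Mf_M^\dagger G\bigr)U^\dagger .$$

Since $G$ is symmetric, comparing entries yields the Christoffel–Darboux formula

$$G_{jk}=-\frac{\phi_j^TJ\phi_k}{2i\langle jk\rangle}\quad(j\ne k),\qquad \phi_j=\sqrt g\begin{pmatrix}e^{\pi it_j}(Gf_M)_j\\e^{-\pi it_j}(Gf_{-M})_j\end{pmatrix}.\tag{3}$$

Thus each of $\langle jk\rangle$, $\langle jk\rangle K_{jk}$ and $\langle jk\rangle G_{jk}$ is the determinant of two vectors in $\mathbb C^2$, indexed by $j$ and $k$. Any such bracket satisfies the Plücker relation

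$$[jk][ab]=[ja][kb]-[ka][jb].\tag{4}$$

## IV. The random matrix approach: averaging over the loading

In this section the positions are fixed and only $V$ is random. We write $N(A)$ for the number of negative eigenvalues of $A$. Constants $C$ may depend on $\beta,\delta,x$.

### A. Some properties of Cauchy averages

**Lemma 1.** *Let $A$ and $W$ be deterministic Hermitian matrices of size at most $r$.*

*(a) $\mathbb E\log|\det(A+V)|=\log|\det(A-i\delta)|$.*

*(b) For unit vectors $u,u'$, we have $\mathbb P(|u^\dagger(A+V)^{-1}u'|>t)\le C/t$. Also $\mathbb P(\|(A+V)^{-1}\|>t)\le Cr/t$.*

*(c) If $w_i$ are the eigenvalues of $W$, then*
$$\|N(A+W+V)-N(A+V)\|_{L^2}\le\sum_i\min\bigl(1,\sqrt{|w_i|/\delta}\bigr).$$

*(d) Let $B,B'$ be almost surely invertible matrices, obtained from two fixed Hermitian matrices by adding the same independent Cauchy variables to some diagonal entries. Then*
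$$\operatorname{Var}\log|\det B/\det B'|=\pi^2\operatorname{Var}\bigl(N(B)-N(B')\bigr).$$

*Proof.* The Cauchy law is harmonic measure for the lower half-plane seen from $-i\delta$. The function $\log\det(A+V)$ is holomorphic in each $V_j$ in that half-plane and has only logarithmic singularities. Its boundary value is $\log|\det(A+V)|-i\pi N(A+V)$. Its mean is therefore its value at $V=-i\delta$. The real part gives (a), and the imaginary part gives

$$\mathbb E N(A+V)=\sum_i\mathbb P(\lambda_i(A)+V_1<0).$$

Applying this to $A\pm1/t$ gives the second bound in (b). It also shows that a rank-one term of norm $|w|$ changes $N$ with probability at most $|w|/(\pi\delta)$. Such a change has size one, so Minkowski's inequality gives (c).

Next, $m(V)=u^\dagger(A+V)^{-1}u$ has nonnegative imaginary part in the same domain. Hence $\mathbb Ee^{itm(V)}=e^{itm(-i\delta)}$ for $t>0$. So $m(V)$ is Cauchy, with center and scale at most $1/\delta$ in modulus. Polarization completes (b).

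Finally, the mean value property applies to $\log\det B-\log\det B'$ and to its square. Its real and imaginary parts therefore have equal variances. ∎

### B. The resolvent as a ratio of determinants

Fix distinct sensors $a,b$ and take representatives $t_j\in[t_a,t_a+1)$. Let $R$ be the set of sensors strictly between $a$ and $b$. Let $L$ be the set of remaining sensors other than $a,b$. Define

$$y_j=\frac{\langle ja\rangle}{\langle bj\rangle},\qquad s_j=\log|y_j|,\qquad\text{so that}\qquad y_j-y_k=\frac{\langle jk\rangle\langle ba\rangle}{\langle bj\rangle\langle bk\rangle}.\tag{5}$$

Then $y_j>0$ on $R$, $y_j<0$ on $L$, and $y_a=0$. On $R\cup L$ put $Y=\operatorname{diag}(y_j)$, $\Theta=\operatorname{sgn}Y$, and

$$\widetilde K_{jk}=K_{jk}-K_{ja}K_{bk}/K_{ab},\qquad \widehat K=\Theta|Y|^{1/2}\widetilde K|Y|^{-1/2}.$$

By (4) and (5),

$$(y_j-y_k)K_{jk}K_{ab}=y_jK_{ja}K_{kb}-y_kK_{ka}K_{jb}.$$

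This says that $Y\widetilde K$ is symmetric. Hence **$\widehat K$ is real symmetric**. For $G=(H-x)^{-1}$, Cramer's rule and a Schur complement with respect to the entry $K_{ba}$ give

$$|G_{ab}|=|K_{ab}|\,\frac{|\det(\widehat K+\Theta(V-x))|}{|\det(K+V-x)|}.\tag{6}$$

The entries of $\Theta V$ are again independent Cauchy variables, so Lemma 1 applies to both determinants.

Let $\mathcal A(z_1,z_2)=K_{ab}\det(\widetilde K-z_11_R-z_21_L)$, and define

$$\Omega(z_1,z_2)=\frac{\mathcal A(z_1,z_2)\,\mathcal A(z_2,z_1)}{\det(K-z_1)\det(K-z_2)}.$$

If $\operatorname{Im}z_1$ and $\operatorname{Im}z_2$ have opposite signs, then $\widehat K-z_11_R+z_21_L$ has definite imaginary part. So $\Omega$ is holomorphic and has no zeros on $\mathbb C^+\times\mathbb C^-$. Lemma 1(a) gives the exact formula

$$\mathbb E_V\log|G_{ab}|=\tfrac12\log\Omega(x+i\delta,\,x-i\delta).\tag{7}$$

### C. Fluctuations

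From now on $b=a+\ell$, as in Theorem 1. Let $d_j$ be the distance from $t_j$ to $t_a$. Consider the following condition.

**(G1)** For all $d>0$, $\#\{j\ne a:d_j\le d\}\le C_0rd$, and the same holds around $b$. Moreover $\ell\le r\langle ba\rangle\le4\ell$ and $|K_{ab}|\ge r^{-4}$.

For large $r$, its probability is arbitrarily close to one if $C_0$ is large. Indeed, for uniform $a$ the other positions are independent and uniform, and $b$ is also uniform. Markov's inequality handles the nearest neighbor, and Chernoff bounds at dyadic distances give the counting estimate. The bound on $\langle ba\rangle$ follows from the law of large numbers for spacings. The bound on $K_{ab}$ follows from a union bound over pairs.

Below, constants may also depend on $C_0$.

**Proposition 1.** *Under (G1), $\operatorname{Var}_V\log|G_{ab}|\le C(\log r)^{3/2}(\log\log r)^2$.*

*Proof.* Put $\Lambda=\sqrt{\log r}$. Divide each of $R$ and $L$ into blocks according to $\lfloor s_j/\Lambda\rfloor$. Since $|s_j|\le\log\ell+C$, there are $O(\Lambda)$ blocks. Regard $\{a,b\}$ as one more block; by Lemma 1(d), its conditional variance is bounded. By the Efron–Stein inequality, it suffices to bound the expected conditional variance of every other block by $C\Lambda^2(\log\log r)^2$.

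Take a block $I\subset R$, on which $k\Lambda\le s_j<(k+1)\Lambda$. Let $A_0$ be the restriction of $H-x$ to $R\cup L$, and let $A_1=\widehat K+\Theta(V-x)$. For a block in $L$, the same argument applies with $-A_1$.

We have $|N(H-x)-N(A_0)|\le2$. By (6) and Lemma 1(d), it is enough to show that resampling $V_I$ changes $N(A_1)-N(A_0)$ by $O(\Lambda\log\log r)$ in $L^2$.

Let $Q$ consist of the sensors in $R\cup L$ with $(k-1)\Lambda\le s_j<(k+2)\Lambda$. Let $O$ be the rest. For $A=A_0$ or $A_1$, additivity of inertia gives

$$N(A)=N(A_{QQ})+N\bigl((A^{-1})_{OO}\bigr).\tag{8}$$

*The second term.* Let $A'$ be the resampled matrix. By Lemma 1(b), outside an event of probability $O(r^{-3})$, the matrices $A,A',A_{QQ},A'_{QQ}$ and their inverses have norm at most $r^C$. The eigenvalues of $(A^{-1})_{OO}$ and $(A'^{-1})_{OO}$ then have modulus at least $r^{-C'}$. The exceptional event is negligible because $N\le r$.

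The commutator $[Y,A]$ has rank at most four, and hence so does $[Y,A^{-1}]$. Let $O_-$ be the part of $O$ with smaller $s_j$, and put $B=(A^{-1})_{O_-I}$. By telescoping, $B-Y_{O_-}^dBY_I^{-d}$ has rank at most $4d$, while

$$\|Y_{O_-}^dBY_I^{-d}\|\le e^{-d\Lambda}\|B\|.$$

The other part of $O$ is treated with negative powers. By the resolvent identity, $(A'^{-1}-A^{-1})_{OO}$ is therefore within $r^Ce^{-d\Lambda}$ of a matrix of rank $8d$. Take $d$ to be a large multiple of $\Lambda$. The min-max principle shows that the second term of (8) changes by $O(\Lambda)$.

*The first term.* Let $B_0$ be $(A_0)_{QQ}$ with the entries between $R$ and $L$ set to zero, and let $B_1=\Theta B_0$. Then $N(B_1)-N(B_0)$ does not depend on $V_I$. The matrices $W_i=(A_i)_{QQ}-B_i$ are deterministic, and we estimate their singular values.

By (5), there are vectors $\omega_j\in\mathbb R^2$ with

$$K_{jk}=\frac{\sqrt{|y_jy_k|}}{y_j-y_k}\,\omega_j^TJ\omega_k,\qquad \sum_j|\omega_j|^2=\sum_{j\ne a,b}\frac{\langle ba\rangle}{r|\langle ja\rangle\langle bj\rangle|}\le C\log r .$$

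Up to a matrix of rank two, $\widehat K_{jk}=K_{jk}(y_j+y_k)/(2\sqrt{|y_jy_k|})$. Apart from that matrix, the entries of $W_i$ on each pair of arcs therefore have the form $\pm\vartheta(s_j-s_k)\,\omega_j^TJ\omega_k$, where $\vartheta(s)$ is one of

$$0,\qquad\tfrac12\tanh(s/4),\qquad\tfrac12\tanh(s/2),\qquad\frac1{2\cosh(s/2)}.$$

These functions are bounded and holomorphic for $|\operatorname{Im}s|\le2$. Expand in $s_j$ to order $d$ on each unit interval. This approximates $W_i$ by a matrix of rank $O(\Lambda d)$, with error $O(4^{-d}\log r)$, for every $d\ge1$. Lemma 1(c) now gives

$$\|N((A_i)_{QQ})-N(B_i)\|_{L^2}\le C\Lambda\log\log r .\qquad∎$$

### D. Summary

The logarithm of the resolvent is concentrated around (7), which involves only the unloaded matrix $K$. To prove Theorem 1, it remains to find the growth rate of $\Omega$.

## V. Analytic results on the resolvent and the eigenvectors

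### A. The growth rate of $\Omega$

In this subsection and the next, $V=0$. We write $g(z)$ and $\phi_j(z)$ for the quantities in (2) and (3), using principal roots and logarithms. Put $\phi_j^0=r^{-1/2}(e^{\pi int_j},e^{-\pi int_j})^T$. The following lemma is proved in the Appendix.

**Lemma 2.** *There is a probability measure $\mu$ on $[0,\infty)$, with finite moments and mean $1+\beta$, such that the following hold for fixed $z,z_1,z_2\notin[0,\infty)$.*

*(a) In probability, $g(z)\to g_\infty(z)=\bigl(1-\int\frac{d\mu(\lambda)}{\lambda-z}\bigr)^{-1}$. Moreover $\arg g_\infty(x+i\delta)=\pi\xi_\delta(x)\in(0,\pi)$.*

*(b) Put $c=\sqrt{g_\infty(z_1)}\sqrt{g_\infty(z_2)}\int\frac{d\mu(\lambda)}{(\lambda-z_1)(\lambda-z_2)}$, and let $a$ be uniform. For every $\varepsilon>0$ there is $h$ such that, for large $r$, with probability at least $1-\varepsilon$,*

$$\Bigl\|\sum_{t_j\in I}\phi_j(z_1)\phi_j(z_2)^T-c|I|\sigma_1\Bigr\|\le\varepsilon|I|$$

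*for all arcs $I$ with endpoint $t_a$ and length at least $h/r$. The same holds for $\phi^0_j(\phi^0_j)^T$, with $c=1$.*

Set

$$\zeta=z_1-z_2,\qquad\alpha=\frac{\log g_\infty(z_1)-\log g_\infty(z_2)}{2\pi i}.$$

Then $\zeta c=2i\sin\pi\alpha$, and $\alpha(x+i\delta,x-i\delta)=\xi_\delta(x)$.

**Proposition 2.** *For $a,\ell$ as in Theorem 1 and every $(z_1,z_2)\in\mathbb C^+\times\mathbb C^-$, in probability,*

$$\frac{\log|\Omega(z_1,z_2)|}{\log\ell}\longrightarrow\operatorname{Re}(-2+4\alpha-4\alpha^2).\tag{9}$$

Together with (7) and Proposition 1, this proves Theorem 1.

*Reduction to an open set.* Let $G_i=(K-z_i)^{-1}$ and $S=1+\zeta G_1$, so that $S^{-1}=1-\zeta G_2$. Introduce the mixed resolvents

$$G^+=(K-z_1+\zeta1_L)^{-1},\qquad G^-=(K-z_2-\zeta1_L)^{-1}.$$

Cramer's rule gives $\Omega=\pm G^+_{ab}G^-_{ab}\det S_{LL}\det(S^{-1})_{LL}$, that is,

$$\Omega=\pm\,G^+_{ab}\,G^-_{ab}\,\det\bigl(1+\zeta^2(G_1)_{LL^c}(G_2)_{L^cL}\bigr).\tag{10}$$

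With $L_a=L\cup\{a\}$ and $L_b=L\cup\{b\}$, Schur complements also give

$$\zeta^2\Omega=\pm\det\bigl(S_{L_aL_b}(S^{-1})_{L_bL_a}\bigr)=\pm\det\bigl(1-S_{L_aL_b^c}(S^{-1})_{L_b^cL_a}\bigr).$$

Under (G1), the bound $|K_{jk}|\le C/(1+r\operatorname{dist}(t_j,t_k))$ gives $\|[K,1_L]\|_{\rm HS}^2\le C\log r$. Also $[G_i,1_L]=-G_i[K,1_L]G_i$. The inequality $|\det(1+AB)|\le\exp(\|A\|_{\rm HS}\|B\|_{\rm HS})$ now yields $\log|\Omega|\le C\log r$, locally uniformly on $\mathbb C^+\times\mathbb C^-$.

Since $\Omega$ has no zeros, the left side of (9) is thus harmonic and locally bounded above. It suffices to prove (9) on some nonempty open set, on events of probability arbitrarily close to one that imply (G1). Indeed, any subsequence has a further subsequence along which convergence on these events is almost sure at a countable dense subset of the open set. Harnack's compactness theorem and the identity theorem extend the convergence to the whole domain.

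### B. Computation far from the spectrum

We take the open set

$$|z_1+\Gamma-i/2|<\tfrac1{10},\qquad|z_2+\Gamma+i/2|<\tfrac1{10},$$

where $\Gamma$ is large. Put $\kappa=\zeta/(2\pi i\Gamma^2)$. Then $\operatorname{Re}\kappa>|\kappa|/2$ and $\alpha=\kappa(1+O(1/\Gamma))$.

We first choose a small absolute constant $\varepsilon_1$, then $C_0$, and then $\Gamma$. Constants $C$ do not depend on $\Gamma$. In addition to (G1), we impose two conditions around $a$, and likewise around $b$.

**(G2)** The estimate of Lemma 2(b) holds for $\phi^0$ with $\varepsilon=\varepsilon_1$ and $h=C_0$.

**(G3)** For all $d\ge0$, $\sum_{d_j\le d}\eta_j\le\#\{j:d_j\le d\}/(\Gamma r)$, where $\eta_j=\sup_{|z+\Gamma|\le1}|\Gamma\phi_j(z)-\phi_j^0|^2$.

We have $-zGf_{\pm M}=f_{\pm M}-GKf_{\pm M}$ and $g=1+O(1/\Gamma)$. The submean inequality on a disc of radius two then gives $\mathbb E\sum_j\eta_j\le C/\Gamma^2$. By the Hardy–Littlewood inequality for the empirical measure of the sensors, (G3) fails with probability $O(1/\Gamma)$. So all three conditions hold with probability arbitrarily close to one.

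**Step 1: logarithmic coordinates.** For $j\ne b$ put $\chi_j^{(i)}=\phi_j(z_i)\sqrt{\langle ba\rangle}/\langle bj\rangle$, and define $\chi_j^0$ in the same way from $\phi_j^0$. By (3) and (5),

$$(G_i)_{jk}=-\frac{\chi_j^{(i)T}J\chi_k^{(i)}}{2i(y_j-y_k)}.\tag{11}$$

Define two matrix-valued measures on $\mathbb R$. For each $j\in L$, the measure $\nu_L$ has an atom $\frac{\zeta}{2i|y_j|}J\chi_j^{(1)}\chi_j^{(2)T}$ at $s_j$. The measure $\nu_R$ is defined likewise on $R$, with the superscripts exchanged.

Regard $s=\log|y|$ as a function of the position $t$. Then

$$\chi_j^{(1)}\chi_j^{(2)T}/|y_j|=\phi_j(z_1)\phi_j(z_2)^T\,|s'(t_j)|/\pi .$$

On each half of either arc, $|s'|$ decreases with the distance $d$ from the nearer endpoint and is at most an absolute constant times $1/d$. Summation by parts therefore gives the following facts for both measures.

- **(N1)** They are supported in $[-s_*,s_*]$, where $s_*=\log\ell+C$. Their total variation on each unit interval is at most $C|\kappa|$.
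- **(N2)** On intervals of length at most one in $|s|\le\log\ell-C$, they differ from $\kappa\sigma_3\,ds$ by at most $(O(\varepsilon_1)+C\Gamma^{-1/2})|\kappa|$. The first implied constant is absolute.
- **(N3)** On such intervals in $|s|\le\log\ell-\sqrt{\log\ell}$, their largest difference from $\pi^{-1}\sin(\pi\alpha)\sigma_3\,ds$ tends to zero in probability.

The first two use (G1)–(G3), and the third uses Lemma 2(b). Passing to a subsequence, we may assume that (N3) holds almost surely.

**Step 2: the determinant.** Expand the logarithm of the determinant in (10) in traces. The $k$-th trace is at most $C(C/\Gamma)^{2k-2}\log r$ in modulus, so we may take limits term by term after dividing by $\log\ell$. Replacing $L^c$ by $R$ changes each trace by $O(1)$. By (11), with $s_{2k+1}=s_1$,

$$\operatorname{tr}\bigl(-\zeta^2(G_1)_{LR}(G_2)_{RL}\bigr)^k=\int\frac{\operatorname{tr}\bigl[d\nu_L(s_1)\,d\nu_R(s_2)\cdots d\nu_R(s_{2k})\bigr]}{\prod_{m=1}^{2k}2\cosh((s_m-s_{m+1})/2)} .$$

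The kernel decays exponentially, and $1/(2\cosh(s/2))$ has Fourier transform $\pi/\cosh\pi\omega$. By (N1) and (N3), the trace divided by $\log\ell$ tends to

$$\frac2\pi\int_{\mathbb R}\Bigl(\frac{\sin^2\pi\alpha}{\cosh^2\pi\omega}\Bigr)^kd\omega .$$

Consequently the logarithm of the determinant, divided by $\log\ell$, tends to

$$\frac2\pi\int_{\mathbb R}\log\Bigl(1-\frac{\sin^2\pi\alpha}{\cosh^2\pi\omega}\Bigr)d\omega=-4\alpha^2 .\tag{12}$$

The last identity follows by differentiating in $\alpha$ and using $\int_{\mathbb R}(\cosh u+\cos\theta)^{-1}du=2\theta/\sin\theta$.

**Step 3: an equation for the mixed resolvent.** Let $e_b$ be the $b$-th unit vector. The vector $u=G^+e_b$ satisfies

$$u=G_1(e_b-\zeta1_Lu)=G_2(e_b+\zeta1_{L^c}u).\tag{13}$$

By (11), $u_j=\chi_j^{(1)T}v(s_j)$ on $R\cup\{a\}$ and $u_j=\chi_j^{(2)T}w(s_j)$ on $L$, where $s_a=-\infty$ and

$$v(s)=v_\infty+\frac\zeta{2i}\sum_{k\in L}\frac{J\chi_k^{(1)}u_k}{e^s+|y_k|},\qquad w(s)=w_\infty+\frac\zeta{2i}\sum_{k\in R\cup\{a\}}\frac{J\chi_k^{(2)}u_k}{e^s+y_k}.$$

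Here $v_\infty=J\phi_b(z_1)/(2i\sqrt{\langle ba\rangle})$, and the value of the constant $w_\infty$ will not be needed. By (G3), the two components of $v_\infty$ have nearly equal moduli, of order $\Gamma^{-1}\ell^{-1/2}$. The same is true of $\chi_a^{(1)}$.

Let $q(s)=1/(4\cosh^2(s/2))$. Differentiation gives

$$-v'=q*(\nu_Lw),\qquad -w'=q*(\nu_Rv)+O\bigl(|\kappa|e^{-s-s_*}|v(-\infty)|\bigr),\tag{14}$$

where the last term comes from sensor $a$.

Put $X=(v,w)$ and $Z(s)=\max_{|t|\le s_*}e^{-|s-t|/2}|X(t)|$. By (N1), $v$ varies by at most $C|\kappa|Z(\pm s_*)$ beyond $\pm s_*$. Hence $|X'|\le C|\kappa|Z$ on $[-s_*,s_*]$. Integrating gives $Z\le|X|+C|\kappa|Z$, so $Z\le2|X|$ for large $\Gamma$. Therefore

$$|X(t)-X(s)|\le C|\kappa|e^{|s-t|/2}|X(s)|\qquad(|s|,|t|\le s_*).\tag{15}$$

We claim that also

$$|v(s)-w(s)|\le C\Gamma^{-1/2}|X(s)|\qquad(|s|\le s_*).\tag{16}$$

By (15), it suffices to treat $|s|\le\log\ell-C$. Let $I$ and $I^+$ be the sets of sensors of $R$ with $s_j$ in $[s,s+1]$ and in $[s-1,s+2]$, respectively. Evaluate the second expression in (13) at $j\in I$.

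By (11), (N1) and (15), the sources outside $I^+$ contribute $\chi_j^{(2)T}\bigl(w(s)+O(|\kappa||X(s)|)\bigr)$. The sources in $I^+$ contribute a vector of norm at most

$$\|\zeta G_2\|\,\|u1_{I^+}\|\le C\Gamma^{-2}e^{s/2}|X(s)|.$$

Compare this with $u_j=\chi_j^{(1)T}v(s_j)$, and use (G3) to replace $\Gamma\chi_j^{(i)}$ by $\chi_j^0$. We obtain

$$\sum_{j\in I}\bigl|\chi_j^{0T}(v(s)-w(s))\bigr|^2\le C\Gamma^{-1}e^s|X(s)|^2 .$$

By (G2), the left side is at least a constant multiple of $e^s|v(s)-w(s)|^2$. This proves (16).

**Step 4: the growth rate.** By (N2) and (14)–(16), our choice of constants ensures that

$$|v'+\kappa\sigma_3v|\le|\kappa||v|/100\qquad(|s|\le\log\ell-C).$$

Let $\varrho=|v_2|/|v_1|$. As $s$ decreases, $\varrho$ changes at rate at most $-|\kappa|\varrho+|\kappa|(1+\varrho^2)/100$. It starts near one, and the two end layers change $v$ only by a relative amount $C|\kappa|$. Thus $\varrho\le2$ throughout, and $\varrho(-\infty)\le1/4$ for large $\ell$. There is therefore no cancellation in $u_a=\chi_a^{(1)T}v(-\infty)$, and

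$$|G^+_{ab}|\asymp\ell^{-1}\,|X(-s_*)|/|X(s_*)|,$$

with constants independent of $r$.

Now take any sequence $s_r$ with $|s_r|\le\log\ell-2\sqrt{\log\ell}$. By (15) and (N3), a subsequence of $X(s_r+\cdot)/|X(s_r)|$ converges locally in $C^1$ to a solution of

$$-v'=\frac{\sin\pi\alpha}{\pi}\,\sigma_3\,q*w,\qquad-w'=\frac{\sin\pi\alpha}{\pi}\,\sigma_3\,q*v$$

with growth $O(e^{|s|/2})$. The argument for (15) shows that such a solution is determined by its value at zero. Since $\int q(s)e^{\alpha s}ds=\pi\alpha/\sin\pi\alpha$, the solutions, written as $(v_1,v_2,w_1,w_2)$, are

$$e^{-\alpha s}(A_1,A_2,A_1,-A_2)+e^{\alpha s}(B_1,B_2,-B_1,B_2).$$

Here $\operatorname{Re}\alpha>0$. Letting $s\to+\infty$, the bound $\varrho\le2$ gives $|B_2|\le2|B_1|$, while (16) gives $|B_1|\le C\Gamma^{-1/2}(|B_1|+|B_2|)$. Hence $B_1=B_2=0$.

It follows that $(\log|X|)'\to-\operatorname{Re}\alpha$ uniformly on $|s|\le\log\ell-2\sqrt{\log\ell}$. This derivative is bounded on the rest of $[-s_*,s_*]$, so

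$$|G^+_{ab}|=\ell^{-1+2\operatorname{Re}\alpha+o(1)}.$$

For $G^-$ we exchange $z_1$ and $z_2$. This reverses the signs of $\kappa$ and $\alpha$ and exchanges the roles of the two components, so the exponent is the same. Substituting these exponents and (12) into (10) proves Proposition 2, and with it Theorem 1. ∎

### C. The eigenvectors

We now prove Theorem 2. Restore the loading, let $G=(H-x)^{-1}$, and let $a$ be uniform. An inequality "holds asymptotically" if its probability tends to one.

*Upper bound.* Take $\varepsilon$ small, with $1/\varepsilon$ an integer. Differentiating the logarithm of (6) with respect to $V_j$ gives

$$\frac{G_{aj}G_{jb}}{G_{ab}}=G_{jj}-\Theta_{jj}\bigl(\widehat K+\Theta(V-x)\bigr)^{-1}_{jj}\qquad(j\ne a,b).$$

By Lemma 1(b), this variable has tail at most $C/t$. Truncate it at $r^2$ and apply Markov's inequality. The sum of its moduli over any $m$ sensors, chosen independently of $V$, is then at most $mr^\varepsilon$ asymptotically.

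Let $\ell=\lceil r^{k\varepsilon}\rceil$ with $1\le k<1/\varepsilon$, and put $b=a+\ell$ and $c=a-\ell$. Applying (4) to $G$ gives

$$G_{ja}^2=\frac{G_{ab}G_{ac}}{G_{bc}}\left(\frac{\langle jb\rangle\langle ac\rangle}{\langle ja\rangle\langle bc\rangle}\,\frac{G_{aj}G_{jb}}{G_{ab}}-\frac{\langle jc\rangle\langle ab\rangle}{\langle ja\rangle\langle bc\rangle}\,\frac{G_{aj}G_{jc}}{G_{ac}}\right).$$

For $|j-a|>\ell$, the two trigonometric coefficients are asymptotically bounded by a constant. By Theorem 1, the prefactor has modulus $\ell^{D(x)-1+o(1)}$. Hence the range $\ell<|j-a|\le\ell r^\varepsilon$ contributes at most $\ell^{D(x)}r^{3\varepsilon}$ to $\sum_jG_{ja}^2$.

By Lemma 1(b), the range $|j-a|\le\lceil r^\varepsilon\rceil$ contributes at most $r^{4\varepsilon}$. Since $\varepsilon$ is arbitrary, for all $\gamma\in(0,1]$ and $\varepsilon>0$ we have, asymptotically,

$$\sum_{|j-a|\le r^\gamma}G_{ja}^2\le r^{\gamma D(x)+\varepsilon}.\tag{17}$$

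*Spectral averaging.* Let $H^{(a)}$ be $H$ with sensor $a$ deleted, and let $k_a=(K_{ja})_{j\ne a}$. The value of $V_a$ that makes $x$ an eigenvalue is

$$V^*(x)=x-K_{aa}+k_a^T(H^{(a)}-x)^{-1}k_a .$$

The corresponding unit eigenvector is $\psi^x=Ge_a/\|Ge_a\|$, which does not depend on $V_a$ except for its sign. Also $dV^*/dx=\psi^x(a)^{-2}$. Changing variables gives, for nonnegative $\Psi$ even in its second argument,

$$\mathbb E\sum_k\psi_k(a)^2\,\Psi(\lambda_k,\psi_k)=\mathbb E\int P_\delta(V^*(x))\,\Psi(x,\psi^x)\,dx.\tag{18}$$

Since $\mathbb E\|k_a\|^2\le C$, Lemma 1(b) shows that $V^*(x)$ is tight. So are $G_{aa}=1/(V_a-V^*(x))$ and its reciprocal.

*Lower bound.* Take $\Psi=|f_M^\dagger\psi|^2$ in (18). As $a$ is uniform, the left side equals $1/r$. Now let $x$ be uniform on a fixed bounded interval, independently of everything else. Because $1/P_\delta(V^*(x))$ is tight, $r|f_M^\dagger\psi^x|^2$ is tight. Thus, asymptotically,

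$$|(Gf_{\pm M})_a|^2\le r^{\varepsilon-1}\|Ge_a\|^2 .$$

The same holds at $b=a+\lfloor r/2\rfloor$. The variable $g$ is tight by (2) and Lemma 1(b). Therefore (3) and Theorem 1 give, asymptotically,

$$r^{D(x)-1-\varepsilon}\le|G_{ab}|\le r^{2\varepsilon-1}\|Ge_a\|\,\|Ge_b\|.$$

Apply (17), with $\gamma=1$, at both $a$ and $b$. We conclude that $\|Ge_a\|^2=r^{D(x)+o(1)}$ in probability.

It follows that $\psi^x(a)^2=G_{aa}^2/\|Ge_a\|^2=r^{-D(x)+o(1)}$. By (17), $\psi^x$ also satisfies the second estimate of Theorem 2. Since $P_\delta$ is bounded, (18) transfers both statements to the pair $(k,a)$ of the theorem, for $\lambda_k$ in any bounded interval.

Finally, the law of $\lambda_k$ is the mean eigenvalue distribution of $K$ convolved with $P_\delta$. It is tight because $K\ge0$ and $\operatorname{tr}K=n$. ∎

## VI. Conclusions

For the Gram matrix of a random one-dimensional sensor network with Cauchy diagonal loading, we found the information dimension of the eigenvectors and the decay exponent of the resolvent. Both are explicit functions of a single derivative of the eigenvalue distribution studied in [1].

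The loading can be arbitrarily weak, but we have not removed it. By Fatou's theorem, $D$ tends to $2\xi_0(1-\xi_0)$ almost everywhere as $\delta\to0$. Here $\xi_0(x)=\partial_\beta[\beta(1-F_\beta(x))]$ in the weak sense for $x>0$. We conjecture that this limit is the dimension for $K$ itself. We have proved neither this conjecture nor that the limit is positive on a set of positive measure.

## Appendix: Proof of Lemma 2

### A. Polynomials in $K$

Let $\rho_l=r^{-1}\sum_je^{2\pi ilt_j}$, so that $f_k^\dagger U^mf_{k'}=\rho_{k'+m-k}$. For $k,k'\in\{\pm M\}$, consider

$$\Xi_m=f_k^\dagger K^pU^mK^{p'}f_{k'}.$$

This is a sum of products of $P=p+p'+1$ factors $\rho_{l_i}$. Each $l_i$ ranges over at most $2n$ integers, and $\sum_il_i=k'+m-k$.

By rotation invariance, different $\Xi_m$ are uncorrelated, and $\mathbb E\Xi_m=0$ unless $m=k-k'$. A joint cumulant of $d$ of the variables $\rho_l$ is $O(r^{1-d})$, and it vanishes unless their indices sum to zero. In particular, $\mathbb E\Xi_m=O(1)$.

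In the cumulant expansion of $\operatorname{Var}\Xi_m$, only partitions that connect the two copies of the product remain. A partition with $e$ blocks has weight $O(r^{e-2P})$ and imposes $e$ linear constraints. The prescribed sum in the first copy is a further independent constraint. At most $(2n)^{2P-e-1}$ index choices therefore contribute, and $\operatorname{Var}\Xi_m\le C/r$ uniformly in $m$.

The $\Xi_m$ are the Fourier coefficients of the measure with mass $(K^pf_{-k})_j(K^{p'}f_{k'})_j$ at $t_j$. By Parseval's identity, its value on an arc $I$ has variance at most $C|I|/r$. This remains true after multiplying the measure by $e^{\pm2\pi it}$.

Replace $\sqrt g\,G$ in (3) by fixed polynomials in $K$, and form the sum in Lemma 2(b). It then has variance at most $C|I|/r$. The means of its off-diagonal entries are proportional to $|I|$. The means of its diagonal entries are bounded multiples of $\int_Ie^{\pm2\pi int}dt=O(1/r)$.

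### B. The limit of $g$

Expand $\mathbb Ef_M^\dagger K^pf_M$ over partitions of the sensor indices, as in [1]. Each partition contributes a normalized count of lattice points in a dilated rational polytope, and this count converges. The total is at most $C^{p+1}B_{p+1}$, where $B_p$ is the Bell number.

The expected spectral measure of $f_M$ therefore converges, with all moments, to a measure $\mu$ that has exponential moments. Direct calculation gives the mean $1+\beta$. Polynomials are dense in $L^2(\mu)$. So, for every $\varepsilon>0$, some polynomial $\mathsf p$ satisfies

$$\limsup_{r\to\infty}\mathbb E\|(G-\mathsf p(K))f_{\pm M}\|^2<\varepsilon.\tag{19}$$

With the variance bound and (2), this gives $g\to g_\infty$ in probability. The formula for $g_\infty$ shows that $\operatorname{Im}g_\infty>0$ on $\mathbb C^+$.

The argument applies to any number $n$ of consecutive harmonics and to every sequence with $n/r\to\beta$. Hence $g_\infty$ is continuous in $\beta$. By (2), $|\log g|$ is bounded for fixed $z$. Telescoping the determinant in the number of harmonics gives

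$$\beta\int\log(1-\lambda/z)\,dF_\beta(\lambda)=\int_0^\beta\log g_\infty(z;\beta')\,d\beta'.$$

For $z=x+i\delta$, we have $\operatorname{Im}\log(1-\lambda/z)=\pi\int_0^\lambda P_\delta(x-u)\,du$. Taking imaginary parts and differentiating in $\beta$ proves (a).

### C. Local averages

Divide the circle into equal cells of length about $h_0/r$. On each cell, let $\Delta$ be the sum of the norms of the errors in Lemma 2(b) for the pairs $(z_1,z_2)$, $(z_1,\bar z_1)$, $(z_2,\bar z_2)$ and for $\phi^0$.

For polynomial approximants, the expected total error over all cells is $O(h_0^{-1/2})+o(1)$. By (19) and the Cauchy–Schwarz inequality,

$$\lim_{h_0\to\infty}\limsup_{r\to\infty}\mathbb E\sum_{\rm cells}\Delta=0 .$$

Call a cell exceptional if some run of cells containing it has total error greater than $\varepsilon$ times its length. By the Hardy–Littlewood inequality, the exceptional cells have total length at most $2\sum\Delta/\varepsilon$. The error for $\phi^0$ controls the number of sensors in each cell. So these cells contain at most a fraction $(1+2/\varepsilon)\sum\Delta$ of the sensors.

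Suppose that $t_a$ lies in a nonexceptional cell. An arc with endpoint $t_a$ and length at least $h_0/(\varepsilon r)$ differs from a run of cells by at most two partial cells. The pairs $(z_i,\bar z_i)$ bound $\sum|\phi_j(z_i)|^2$ on a cell by $C(h_0/r+\Delta)$. The error on the arc is therefore at most $C\varepsilon|I|$. Renaming $\varepsilon$ proves (b). ∎

## References

[1] A. Nordio, C.-F. Chiasserini and E. Viterbo, "Bandlimited field reconstruction for wireless sensor networks," arXiv:0707.1954.

[2] Ø. Ryan and M. Debbah, "Asymptotic behaviour of random Vandermonde matrices with entries on the unit circle," arXiv:0802.3570.

[3] G. H. Tucci and P. A. Whiting, "Eigenvalue results for large scale random Vandermonde matrices with unit complex entries," *IEEE Trans. Inf. Theory* 57, 2011.

[4] G. H. Tucci and P. A. Whiting, "Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices," arXiv:1202.3184.

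[5] L. S. Levitov, "Delocalization of vibrational modes caused by electric dipole interaction," *Phys. Rev. Lett.* 64, 1990.

[6] A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada and T. H. Seligman, "Transition from localized to extended eigenstates in the ensemble of power-law random banded matrices," *Phys. Rev. E* 54, 1996.

[7] E. Bogomolny and O. Giraud, "Statistical properties of structured random matrices," *Phys. Rev. E* 103, 2021.

[8] A. Kiselev, Y. Last and B. Simon, "Modified Prüfer and EFGP transforms and the spectral analysis of one-dimensional Schrödinger operators," *Commun. Math. Phys.* 194, 1998.

[9] P. von Soosten and S. Warzel, "Non-ergodic delocalization in the Rosenzweig–Porter model," *Lett. Math. Phys.* 109, 2019.

[10] P. Lloyd, "Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: non-existence of localized states," *J. Phys. C* 2, 1969.

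[11] D. J. Thouless, "A relation between the density of states and range of localization for one dimensional random systems," *J. Phys. C* 5, 1972.

[12] B. Simon and T. Wolff, "Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians," *Commun. Pure Appl. Math.* 39, 1986.

[13] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.* 38, 2017.

[14] P. Deift, A. Its and I. Krasovsky, "Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher–Hartwig singularities," *Ann. of Math.* 174, 2011.

[15] M. Gebert, H. Küttler, P. Müller and P. Otte, "The exponent in the orthogonality catastrophe for Fermi gases," *J. Spectr. Theory* 6, 2016.
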